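# The Exact Price of Non-Stationarity in Streaming PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax error of streaming principal component analysis (PCA) under worst-case covariance drift, in the spiked model of Bienstock, Shukla and Yun. The dimension $p$ tends to infinity, while the rank, the signal-to-noise ratio $\theta$ and the drift $\nu$ per $p$ samples stay fixed. We prove that the optimal mean squared error converges to $1-m^*$, where $m^*$ is the value of a deterministic extremal problem for a Riccati equation. No algorithm with $o(p^2)$ bits of memory does better, for any number of samples. A new tracker that stores $O(p)$ numbers comes arbitrarily close, without being tuned to the drift. The formula gives the sharp constant of the known cube-root error plateau. It also gives a sharp speed limit $\nu=\kappa^*\theta^2$, with $0.785<\kappa^*<0.843$, beyond which every streaming algorithm loses the subspace. In rank one, the noisy power method and Oja's algorithm already fail at $\nu=0.65\,\theta^2$, while an algorithm that stores its samples still succeeds at $\nu=\theta^2$.

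## 1 Introduction

A streaming PCA algorithm reads $p$-dimensional observations once and maintains a $k$-dimensional subspace, using much less memory than a covariance matrix. In many applications the subspace moves while it is being estimated.

Bienstock, Shukla and Yun (2019) proposed a minimax model for this situation. The observation $x_t$ has covariance $A_tA_t^\top+\sigma^2I$. The signal $A_tA_t^\top$ has rank $k$, has nonzero eigenvalues at least $\delta$, and changes by at most $\gamma$ per step in operator norm. They showed that the error at the final time levels off at order $\gamma^{1/3}$, and that the noisy power method attains this order.

Order-wise bounds leave three basic questions open. What is the best error a streaming algorithm can achieve? How fast can the subspace move before it is lost? Which algorithm is optimal? The natural parameters are
$$\theta=\delta/\sigma^2,\qquad \nu=p\gamma/\delta ,$$
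so that the subspace turns by at most about $\nu$ radians per $p$ samples. We study these questions for fixed $k,\theta,\nu$ and $p\to\infty$. In this regime the error is of constant order, so the answers depend on exact constants.

### 1.1 Our Contributions

- **Exact minimax error.** The optimal mean squared error converges to a number $1-m^*$ defined in Section 2 (Corollary 3.1). The limit is the same for every memory size $S$ with $p\log p\ll S\ll p^2$. The lower bound (Theorem 2.1) allows arbitrary update rules and any number of samples.

- **Optimal algorithm.** Algorithm 1 keeps a bounded number of past power iterates and lets fresh data choose how to combine them. It attains the limit to any fixed accuracy after polynomially many samples (Theorem 3.1). It has no block size or step size that must be balanced against $\gamma$.

- **Phase transition and plateau.** Streaming recovery is possible for $\nu<\kappa^*\theta^2$ and impossible for $\nu>\kappa^*\theta^2$, where $\pi/4\le\kappa^*\le3\pi/(5\sqrt5)$. As $\nu\to0$, the optimal mean squared error is asymptotic to
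$$\frac13\left(\frac{6\,p\,\gamma\,\sigma^2(\sigma^2+\delta)}{\delta^3}\right)^{2/3},$$
with or without a memory limit (Theorem 2.2).

- **Two separations.** For $k=1$, the noisy power method and Oja's algorithm fail at speeds where Algorithm 1 succeeds (Proposition 3.1). At somewhat higher speeds, every algorithm with subquadratic memory fails although recovery is statistically possible (Proposition 3.2).

### 1.2 Comparison with existing work

The closest work is Bienstock et al. (2019) and its successor, Bienstock, Jeong, Shukla and Yun (2022). The latter proves a lower bound of order $\min\{1,(\nu(1+\theta)/\theta^2)^{1/3}\}$ on the subspace distance. It matches this bound up to logarithmic factors with the noisy power method, for small drift and a block size computed from $\gamma$. Its revised version lists the need to know $\gamma$ among its open problems. Neither paper obtains a limiting error, a critical drift, or a lower bound that uses the memory constraint. Our slow-drift lower bound uses their idea of rotating only at the end of the stream.

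Without drift, Wang and Lu (2016) and Dey (2026) give the exact high-dimensional behaviour of Oja's algorithm. Optimizing the step size in their dynamics produces the function $\rho$ in (5) below. We show that this rate bounds every algorithm with subquadratic memory, and that under worst-case drift Oja's algorithm is not optimal.

Sharp thresholds for correlated signals are known when all the data can be kept. Ghasemian et al. (2016) derive one by the cavity method for Markov-drifting communities. Yang, Sen and Lu (2026) prove one for multi-view spiked Wigner matrices. Both are governed by the squared correlations between the signals. In our equation only correlations with the past appear, and the path is chosen by an adversary.

### 1.3 Other Related Work

Stationary streaming PCA is analysed by Mitliagkas et al. (2013), Hardt and Price (2014), and Allen-Zhu and Li (2017). Memory lower bounds for sparse, planted, tensor and adversarial-order variants appear in Shamir (2014), Garg et al. (2026), Dudeja and Hsu (2022), and Price and Xun (2024).

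Several of our tools come from elsewhere. Bounding the Fisher information of a short message and then applying the van Trees inequality (Gill and Levit, 1995) is the approach of Barnes, Han and Özgür (2020). Simchowitz et al. (2017) bound the growth of information about a spike by the information already held, in a query model. Rayleigh–Ritz extraction from past iterates goes back to Davidson (1975) and Knyazev (2001). The triangular weights and the parabolic spectrum in Appendix A.4 are the classical extremal kernels of Sacks and Ylvisaker (1978) and Epanechnikov (1969).

### 1.4 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_E$ for the orthogonal projector onto a subspace or column space $E$. The distance between $k$-dimensional subspaces is $\mathrm{dist}(U,V)=\|P_U-P_V\|$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-r})$ for every $r$. Constants $C$ never depend on $p$, $T$ or the block parameter $h$. We always take $p$ large after all other parameters are fixed.

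We scale so that $\sigma=1$. The observations are
$$x_t=A_tz_t+w_t,\qquad z_t\sim\mathcal N(0,I_k),\quad w_t\sim\mathcal N(0,I_p),\tag{1}$$
with all $z_t,w_t$ independent. Fix $\mu>1$. The class $\mathcal A_T$ consists of the sequences $A_1,\dots,A_T\in\mathbb R^{p\times k}$ with
$$\theta I\preceq A_t^\top A_t\preceq\mu\theta I,\qquad \|A_tA_t^\top-A_{t-1}A_{t-1}^\top\|\le\theta\nu/p.\tag{2}$$
The cap $\mu$ is taken from the revised version of Bienstock et al. (2022).

An *$S$-bit algorithm* has a state $\mathsf s_t=F_t(\mathsf s_{t-1},x_t,\mathsf r)\in\{0,1\}^S$. The maps $F_t$ are arbitrary measurable functions, and the random seed $\mathsf r$ is not charged to the memory. The output is a $k$-dimensional subspace $\hat U(\mathsf s_T,\mathsf r)$. The minimax risk is
$$\mathcal R(S,T)=\inf_{S\text{-bit algorithms}}\ \sup_{\mathcal A_T}\ \mathbb E\,\mathrm{dist}(\hat U,A_T)^2 .$$

Finally, put $f(M)=M(I+M)^{-1}$. This function is operator monotone on positive semidefinite matrices.

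## 2 Price of Non-Stationarity

We measure time in units of $p$ samples. A *path* is a Lipschitz family $(\Phi_t)_{t\ge0}$ of linear maps from $\mathbb R^k$ to a separable Hilbert space $H$. It is *admissible* if
$$\theta I\preceq\Phi_t^\top\Phi_t\preceq\mu\theta I,\qquad\|\Phi_t\Phi_t^\top-\Phi_s\Phi_s^\top\|\le\theta\nu|t-s| .$$
A path determines $k\times k$ matrices $M_t\succeq0$ through the equation
$$e^\top M_te=\min_{\chi\perp\operatorname{ran}\Phi_0}\Big\{|\Phi_te-\chi|^2+\int_0^t\chi^\top\Phi_sf(M_s)\Phi_s^\top\chi\,ds\Big\},\qquad e\in\mathbb R^k.\tag{3}$$
Lemma A.1 shows that the solution exists and is unique. Define
$$m^*=m^*(k,\mu,\theta,\nu)=\inf\Big\{\frac{e^\top M_te}{|\Phi_te|^2}:\ \Phi\text{ admissible},\ t\ge0,\ e\ne0\Big\}.\tag{4}$$

The matrix $M_t$ represents $A^\top P_{\hat U}A$, the part of the signal captured by the estimate. Equation (3) is the variational form of a Kalman–Bucy Riccati equation in which the precision $f(M_s)$ of each observation depends on how well the filter is doing. When $k=1$ and $\Phi_t=\sqrt\theta\,\phi_t$ with $|\phi_t|=1$, the squared overlap $m_t=M_t/\theta$ solves
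$$m_t=\min_{\chi\perp\phi_0}\Big\{|\phi_t-\chi|^2+\int_0^t\rho(m_s)\langle\phi_s,\chi\rangle^2ds\Big\},\qquad\rho(m)=\frac{\theta^2m}{1+\theta m}.\tag{5}$$

**Theorem 2.1 (Lower bound).** *If $S=o(p^2)$, then $\liminf_{p\to\infty}\inf_T\mathcal R(S,T)\ge1-m^*$. With unlimited memory, the same bound holds if $f(M_s)$ is replaced by $f(\Phi_s^\top\Phi_s)$ in (3).*

We first construct the prior. Fix a time $\tau>0$ and a path that satisfies the admissibility constraints with some slack. Let $\Theta:H\to\mathbb R^p$ have independent standard Gaussian (isonormal) rows. Set
$$A_t=\Theta\,\Phi_{t/p}/\sqrt p\quad(t\ge0),\qquad A_t=A_0\quad(t<0).$$
Shift time so that the stream ends at $\lfloor\tau p\rfloor$. If the stream is shorter than this, we regard the algorithm as ignoring the earlier samples.

Let $h=\tau/\ell\le1/4$ for an integer $\ell$. Put $t_j=\lfloor jhp\rfloor$ and $I_j=(t_j,t_{j+1}]$, and write $A_{[j]}=A_{t_j}$ and $\Phi_{[j]}=\Phi_{t_j/p}$. The *transcript* is $\Pi_j=(\mathsf r,A_0,\mathsf s_{t_0},\dots,\mathsf s_{t_j})$.

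Throughout this section, $\chi\perp\operatorname{ran}\Phi_0$ and $|\chi|^2\le\mu\theta$. Define
$$\zeta_j(\chi)=\frac1p\sum_{0<t\le t_j}\langle\Phi_{t/p}^\top\chi,z_t\rangle w_t,\qquad\xi_j(\chi)=\mathbb E[\zeta_j(\chi)\mid\Theta,\Pi_j],\qquad J_j(\chi)=\mathbb E|\xi_j(\chi)|^2 .$$
Thus $J_j$ is the normalized Fisher information of the transcript about $\Theta$.

Next we split the noise. Put $\eta=\sqrt h$ and write $w_t=\sqrt{1-\eta}\,g_t+\sqrt\eta\,g_t'$ with independent standard Gaussians. Let
$$\mathcal Y_j=(A_tz_t+\sqrt\eta\,g'_t)_{t\in I_j}.$$
Set $R=k+\lceil\sqrt S\rceil=o(p)$, or $R=k$ when memory is unlimited.

**Lemma 2.1 (Information limits overlap).** *Let $P$ be a projector of rank at most $R$ that is a function of $(\Pi_j,\mathcal Y_j)$. For every unit $e\in\mathbb R^k$,*
$$\mathbb E|PA_{[j]}e|^2\le|\Phi_{[j]}e-\chi|^2+J_j(\chi)+C\sqrt h .$$

**Lemma 2.2 (Overlap limits new information).** *There is such a projector $P_j$, not depending on $\chi$, for which $Q_j=\mathbb E[A_{[j]}^\top P_jA_{[j]}]$ satisfies*
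$$J_{j+1}(\chi)-J_j(\chi)\le h\,\chi^\top\Phi_{[j]}f(Q_j)\Phi_{[j]}^\top\chi+Ch^{3/2}.$$
*With unlimited memory, this inequality holds with $Q_j=\Phi_{[j]}^\top\Phi_{[j]}$.*

**Proof sketch.** Lemma 2.1 is a van Trees inequality for projectors. For Lemma 2.2, the score of a block can be written in terms of $\sum_t(g_tg_t^\top-I)$ applied to the signal. Given $\mathcal Y_j$ and the past, this matrix and the new state are jointly independent of the signal. A state of $o(p^2)$ bits can therefore record the action of the matrix on the signal only in the few directions where the signal is already known to lie. Full proofs are in Appendices A.2 and A.3.

**Proof of Theorem 2.1.** Put $Q_\ell=\mathbb E[A_{[\ell]}^\top P_{\hat U}A_{[\ell]}]$. For $j\le\ell$ and unit $e$, the two lemmas give
$$e^\top Q_je\le|\Phi_{[j]}e-\chi|^2+h\sum_{i<j}\chi^\top\Phi_{[i]}f(Q_i)\Phi_{[i]}^\top\chi+C\sqrt h .$$
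So the step function $s\mapsto Q_{\lfloor s/h\rfloor}$ satisfies (3) with "$\le$", up to an error $C\sqrt h$. Lemma A.1(b) yields $Q_\ell\preceq M_\tau+C\sqrt h\,I$.

With probability $1-o(1)$, the map $\Theta/\sqrt p$ is a $(1\pm o(1))$-isometry on each of the $O(p)$ spaces $\operatorname{ran}\Phi_{t/p}+\operatorname{ran}\Phi_{(t-1)/p}$. Because of the slack, (2) then holds. We also have
$$\mathrm{dist}(\hat U,A_{[\ell]})^2\ge1-|P_{\hat U}A_{[\ell]}e|^2/|A_{[\ell]}e|^2 .$$
Hence, uniformly in $T$,
$$\mathcal R(S,T)\ge1-\frac{e^\top M_\tau e}{|\Phi_\tau e|^2}-C\sqrt h-o(1).$$
Let $p\to\infty$ and then $h\to0$. Lemma A.1(a) and (c) remove the slack, and we take the infimum in (4). With unlimited memory, use the last sentence of Lemma 2.2 instead. ∎

The next theorem describes $m^*$ at both ends of the range of speeds.

**Theorem 2.2 (Phase transition and plateau).**

*(a) There is a constant $\kappa^*=\kappa^*(k,\mu)$ with*
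$$\frac\pi4\le\kappa^*\le\frac{3\pi}{5\sqrt5}$$
*such that, for every $\theta$, we have $m^*>0$ if $\nu<\kappa^*\theta^2$ and $m^*=0$ if $\nu>\kappa^*\theta^2$.*

*(b) As $\nu\to0$ with $k,\mu,\theta$ fixed,*
$$1-m^*=\Big(\frac13+o(1)\Big)\Big(\frac{6\nu(1+\theta)}{\theta^2}\Big)^{2/3}.$$
*The unlimited-memory lower bound of Theorem 2.1 has the same asymptotics.*

**Proof sketch.** The lower bounds on $m^*$ come from averaging the past with cosine weights in (a) and triangular weights in (b). The upper bounds come from a stationary path with a parabolic spectrum in (a) and a great circle in (b). See Appendix A.4.

## 3 Non-Stationary Streaming PCA

The noisy power method replaces its estimate after each block. Algorithm 1 keeps the results of the last $d$ blocks, and uses a few fresh samples to find the best $k$-dimensional subspace in their span.

---

**Algorithm 1** Ritz tracker

**Input:** rank $k$, resolution $h\in(0,1)$, window $L\ge2$. Set $B=\lceil hp\rceil$ and $d=\lceil L/h\rceil$.

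**Initialize** a buffer of $d$ matrices of size $p\times k$ with independent $\mathcal N(0,1/(hp))$ entries.

**For** each block of $B$ samples:

1. Let $E$ be the span of the columns in the buffer. Form the sample covariance of the first $\lceil\sqrt p\rceil$ samples, compressed to $E$. Let $U$ hold its top $k$ eigenvectors.
2. If its $k$-th eigenvalue is below $1+\sqrt h$, raise an *alarm* and replace $U$ by a uniformly random orthonormal $k$-frame in $E$.
3. Let $Y$ be the average of $(x_tx_t^\top-I)U$ over the rest of the block. Append $Y$ to the buffer and delete the oldest matrix.
4. If there was an alarm, reinitialize the buffer with probability $1/2$.

**Output:** the span of the latest $U$.

---

**Theorem 3.1 (Upper bound).** *Let $\varepsilon\in(0,1/2)$. For every sufficiently large $L$, and then every sufficiently small $h$, there is a constant $C_1$ such that Algorithm 1 can be run with $C_1p\log p$ bits and*
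$$\limsup_{p\to\infty}\ \sup_{T\ge p^{C_1}}\ \sup_{\mathcal A_T}\ \mathbb E\,\mathrm{dist}(\hat U,A_T)^2\le1-m^*+2\varepsilon .$$

We may assume $m^*>0$. Put $\alpha=\varepsilon f(\theta m^*)/5$. Constants $C$ may now depend on $\varepsilon$ and $L$.

Fix a sequence in $\mathcal A_T$ and extend it as a constant after time $T$. By Lemma A.2 we may assume $\|A_t-A_{t-1}\|\le C/p$. Let $I_j$ be the $j$-th block and $A_{[j]}$ the signal at its first sample. We consider only $j>2d$.

The first lemma supplies a target that depends only on a finite window of the past.

**Lemma 3.1 (Reference sequence).** *There are matrices $\bar M_j$ with $m^*A_{[j]}^\top A_{[j]}\preceq\bar M_j\preceq\mu\theta I$ such that, for all unit $e$ and all $\chi\in\mathbb R^p$ with $|\chi|^2\le\mu\theta$,*
$$e^\top\bar M_je\le|A_{[j]}e-\chi|^2+(1+\alpha)h\sum_{i=j-d}^{j-1}\chi^\top A_{[i]}f(\bar M_i)A_{[i]}^\top\chi+Ch.\tag{6}$$

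We measure progress against this sequence. The buffer $Y_{j-d},\dots,Y_{j-1}$ has *level* $c\in(0,1]$ if there are decompositions $Y_i=X_i+N_i$ and $k\times k$ matrices $a_i$ with the following properties.

- **L.1** $a_ia_i^\top\succeq c\bar M_i$. If $c<h^{2/3}$, then also $\|a_i\|^2\le2\mu\theta c$.
- **L.2** $X_i$ is a convex combination of matrices $A_tb_t$ with $t\in I_i$ and $\|b_t\|^2\le\mu\theta$. Also $\|X_ia_i^{-1}-A_{[i]}\|\le\sqrt h$.
- **L.3** $\|hN_i^\top N_i-I-a_i^\top a_i\|\le\sqrt h$, and $\|N_i^\top N_l\|\le h$ for $l\ne i$.
- **L.4** $\|N_i^\top A_t\|\le h\sqrt c$ for all $t\in I_{i-d}\cup\dots\cup I_{i+d}$.

**Lemma 3.2 (Projection onto the buffer).** *Suppose the buffer has level $c\le1-\varepsilon$ at the start of block $j$. Then $\dim E=kd$ and*
$$W:=A_{[j]}^\top P_EA_{[j]}\succeq(1+3\alpha)c\bar M_j .$$
*If $c<h^{2/3}$, then also $\|W\|\le Cc$ and $\|P_E(A_t-A_{[j]})\|\le Ch\sqrt c$ for $t\in I_j$.*

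**Lemma 3.3 (Iteration).** *There are $D,c_0>0$, depending on $h$ but not on $p$, such that the following statements hold conditionally on the past.*

*(a) Suppose the buffer has level $c\in[D/p,1-\varepsilon]$. With probability at least $c_0$, the buffer is not reinitialized and the new matrix satisfies L.1–L.4 at every level in $[c,(1+\alpha)c]$.*

*(b) If $c=1-\varepsilon$, this happens w.o.p., and moreover $A_{[j]}^\top P_UA_{[j]}\succeq c\bar M_j$.*

*(c) From any buffer, with probability at least $c_0$, some level in $[D/p,1-\varepsilon]$ is reached within $d$ blocks.*

**Proof sketch.** Since $f$ is strictly concave, a buffer holding a fraction $c$ of the reference overlap contains more than a fraction $c$ of the reference information. This gives the gain in Lemma 3.2. When the signal is visible in $E$, step 1 realizes the gain. When it is not, the random frame in step 2 realizes it with constant probability. See Appendices A.5–A.7.

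**Proof of Theorem 3.1.** By Lemma 3.3(a), $d$ consecutive successes raise the level from $c$ to $\min\{(1+\alpha)c,1-\varepsilon\}$. Together with part (c), this shows that from any buffer, level $1-\varepsilon$ is reached within $O(\log p)$ blocks with probability at least $p^{-C_2}$. Here $C_2$ may depend on $h$.

Divide the last $p^{C_2+1}$ blocks into such trials. With probability $1-o(1)$, one of the trials in the first half succeeds. By part (b) and a union bound, the level is then kept until the end. The last frame $U$, chosen in some block $j$, therefore satisfies
$$A_{[j]}^\top P_UA_{[j]}\succeq(1-\varepsilon)m^*A_{[j]}^\top A_{[j]} .$$
It follows that $\mathrm{dist}(U,A_T)^2\le1-(1-\varepsilon)m^*+Ch$.

The algorithm stores $O(kdp)$ numbers. Clip them to $[-p^2,p^2]$ and round them to multiples of $p^{-10}$. Within one block, this perturbs the compressed covariance, $U$ and $Y$ by $O(p^{-5})$ w.o.p., which is below every tolerance in the proof of Lemma 3.3. Errors do not accumulate across blocks, because that lemma is conditional on the stored buffer. ∎

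Theorems 2.1 and 3.1 give our main result.

**Corollary 3.1 (Exact minimax risk).** *If $S/(p\log p)\to\infty$, $S/p^2\to0$ and $\log T/\log p\to\infty$, then*
$$\mathcal R(S,T)\longrightarrow1-m^*(k,\mu,\theta,\nu).$$

We end with two comparisons, proved in Appendices A.8 and A.9. Note that $3\sqrt3/8<\pi/4\le\kappa^*<1$.

**Proposition 3.1 (The classical methods are not optimal).** *Let $k=1$ and $\nu>\frac{3\sqrt3}8\theta^2$, and fix $\beta>0$. From a uniformly random start, run either Oja's algorithm with step $\beta/p$, or the noisy power method with block size $\lfloor\beta p\rfloor$ dividing $T$. If $T/p\to\infty$, the worst-case mean squared error over $\mathcal A_T$ tends to $1$.*

**Proposition 3.2 (Memory matters).** *Let $k=1$ and $\nu\le\theta^2$. There is an algorithm that stores the last $\lfloor2p/\nu\rfloor$ samples and whose worst-case mean squared error stays bounded away from $1$ for $T\ge2p/\nu$.*

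## 4 Conclusion and Future Work

For fixed rank and Gaussian noise, equation (3) determines the minimax error of non-stationary streaming PCA. Nearly linear memory attains this error, and no subquadratic memory improves on it. The memory constraint costs nothing to leading order under slow drift, but it lowers the speed at which tracking breaks down.

We have not found $\kappa^*$ in closed form. Our two bounds differ by about 7%, and we do not know whether the parabolic-spectrum path is the worst one. The burn-in time $p^{C_1}$ comes from a random search, and we have not tried to reduce it. Growing rank and non-Gaussian noise also remain open.

## A Appendix

### A.1 Preliminary Results

**Lemma A.1.** *Let $\Phi$ be a path with $\|\Phi_t\|^2\le\mu\theta$ and $\Phi_0$ of rank $k$.*

*(a) Equation (3) has a unique solution, and $0\preceq M_t\preceq\Phi_t^\top\Phi_t$. The minimizer satisfies $|\chi|\le|\Phi_te|$. The solution is Lipschitz in $t$, with a constant depending only on $\mu\theta$ and the Lipschitz constant of $\Phi$. On bounded intervals it depends continuously on $\Phi$ in the supremum norm.*

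*(b) Suppose bounded matrices $M'_t\succeq0$ satisfy (3) with "$\le$" and an added error $\epsilon|e|^2$. Then $M_t'\preceq M_t+\epsilon\exp(Ct)I$.*

*(c) For $\theta'\in(\theta,\mu\theta]$, the padded path $\Phi_t^\epsilon e=(\sqrt{1-\epsilon}\,\Phi_te,\sqrt{\epsilon\theta'}\,e)\in H\oplus\mathbb R^k$ has Gram matrix $(1-\epsilon)\Phi_t^\top\Phi_t+\epsilon\theta'I$. Padding increases the Lipschitz constant of $\Phi\Phi^\top$ by $O(\sqrt\epsilon)$. In particular, every admissible path is a locally uniform limit of paths that are admissible with slack.*

*Proof.* (a) Let $P_0$ be the projector onto $(\operatorname{ran}\Phi_0)^\perp$, and put $G_t=\int_0^tP_0\Phi_sf(M_s)\Phi_s^\top P_0\,ds$. The minimizer in (3) is $(I+G_t)^{-1}P_0\Phi_te$, and
$$M_t=\Phi_t^\top\big(I-P_0(I+G_t)^{-1}\big)\Phi_t .$$
So (3) is a differential equation for $G_t\succeq0$ with a bounded Lipschitz right-hand side. This gives all the claims.

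(b) Let $u_t\ge0$ be minimal with $M'_t\preceq M_t+u_tI$. Then $f(M'_s)\preceq f(M_s)+u_sI$. Insert the minimizer for $M$ into the inequality for $M'$. This gives $u_t\le\epsilon+C\int_0^tu_s\,ds$, and Gronwall's inequality applies.

(c) The first two claims follow by direct computation. For the last, take $\theta'<\mu\theta$ and slow the padded path by a factor $1+O(\sqrt\epsilon)$. ∎

**Lemma A.2.** *Under (2), $\|P_{A_t}-P_{A_{t-1}}\|\le\nu/p$. Without changing the matrices $A_tA_t^\top$, we can arrange that $\|A_t-A_{t-1}\|\le C/p$.*

*Proof.* We have $\|(I-P_{A_{t-1}})A_tA_t^\top\|\le\theta\nu/p$. Multiplying by the pseudoinverse of $A_tA_t^\top$ gives the first claim. Now choose successive orthonormal bases $V_t$ of $\operatorname{ran}A_t$ with $\|V_t-V_{t-1}\|\le2\nu/p$, and replace $A_t$ by $V_t(V_t^\top A_tA_t^\top V_t)^{1/2}$. The square root is Lipschitz on matrices $\succeq\theta I$. ∎

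**Lemma A.3 (Noise in one block).** *Fix $h>0$ and an orthonormal $k$-frame $U$. Put $\Sigma_t=I+A_tA_t^\top$, and let $N$ be the average of $(x_tx_t^\top-\Sigma_t)U$ over $(h+o(1))p$ samples.*

*(a) For each fixed unit vector $v$, $\mathbb E|N^\top v|^2\le C/(hp)$, and $|N^\top v|\le p^{-1/4}$ w.o.p.*

*(b) W.o.p., $hN^\top N$ is within $o(1)$ of the average of $U^\top\Sigma_tU$.*

*Proof.* Part (a) concerns an average of independent centered sub-exponential variables, and follows from Bernstein's inequality.

For (b), split off from $N$ the average of $(I-P_U)w_t\,x_t^\top U$. Given the vectors $U^\top x_t$, this part has $p-k$ independent Gaussian rows in a basis of $U^\perp$. So w.o.p. its Gram matrix, multiplied by $h$, is within $o(1)$ of the average of $U^\top x_tx_t^\top U$. That average concentrates around its mean. The rest of $N$ is an average of independent centered matrices whose Frobenius norms have bounded moments of every order. It therefore has norm at most $p^{-1/4}$ w.o.p. ∎

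**Lemma A.4 (Compressing a Wishart matrix).** *Let $g_1,\dots,g_n$ be independent standard Gaussians in $\mathbb R^p$, with $n\le p$. Put $Z=\sum_t(g_tg_t^\top-I)$. If $\mathsf s$ is a function of the $g_t$ taking at most $2^S$ values, then*
$$\mathbb E\,\|\mathbb E[Z\mid\mathsf s]\|_F^2\le Cp(S+1).$$

*Proof.* For symmetric $V$ and $0\le\lambda\le1/(4\|V\|)$, we have $\log\mathbb E\exp(\lambda\operatorname{tr}ZV)\le2n\lambda^2\|V\|_F^2$.

Consider a value of $\mathsf s$ that has probability $q$, and let $V$ be the conditional mean of $Z$ given this value. Jensen's inequality gives
$$\lambda\|V\|_F^2\le\log(1/q)+2n\lambda^2\|V\|_F^2 .$$
Taking $\lambda=1/(4n+4\|V\|)$ yields $\|V\|_F^2\le8(n+\|V\|)\log(1/q)$.

Now average over $\mathsf s$ and apply Cauchy–Schwarz. We have $\mathbb E\|V\|^2\le\mathbb E\|Z\|^2\le Cp^2$. Also $\mathbb E\log^2(1/q)\le C(S+1)^2$, because $\Pr(q<2^{-S}e^{-u})\le e^{-u}$. ∎

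### A.2 Proof of Lemma 2.1

Write $A=A_{[j]}$ and $\Phi=\Phi_{[j]}$. Put
$$\zeta'=\frac1{p\sqrt\eta}\sum_{t\in I_j}\langle\Phi_{t/p}^\top\chi,z_t\rangle g'_t .$$
Then $\mathbb E|\zeta'|^2\le Ch/\eta=C\sqrt h$.

Condition on the $z_t$ and fix a coordinate $i$. Add $\epsilon\chi$ to row $i$ of $\Theta$. At the same time, subtract $\epsilon\langle\Phi_{t/p}^\top\chi,z_t\rangle/\sqrt p$ from coordinate $i$ of $w_t$ for $0<t\le t_j$, and from coordinate $i$ of $\sqrt\eta\,g_t'$ for $t\in I_j$.

Since $\chi\perp\operatorname{ran}\Phi_0$, this shift changes neither $\Pi_j$ nor $\mathcal Y_j$. So it does not change $P$, and the derivative of $(PAe)_i$ in $\epsilon$ is $P_{ii}\langle\chi,\Phi e\rangle/\sqrt p$. Gaussian integration by parts along the shift, summed over $i$, gives
$$\mathbb E\Big\langle PAe,\ \frac{\Theta\chi}{\sqrt p}-\zeta_j(\chi)-\zeta'\Big\rangle=\frac{\langle\chi,\Phi e\rangle}p\,\mathbb E\operatorname{tr}P=o(1).$$

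Given $\Theta$, the variable $\mathcal Y_j$ is independent of $(\zeta_j,\Pi_j)$. We may therefore replace $\zeta_j$ by $\xi_j$. Hence
$$\mathbb E|PAe|^2=\mathbb E\Big\langle PAe,\ \frac{\Theta(\Phi e-\chi)}{\sqrt p}+\xi_j(\chi)+\zeta'\Big\rangle+o(1).$$
Given $\Theta$, the last two summands are independent and centered. So the three summands are orthogonal in $L^2$. Their squared norms are $|\Phi e-\chi|^2$, $J_j(\chi)$ and at most $C\sqrt h$. The inequality $2\langle u,v\rangle\le|u|^2+|v|^2$ completes the proof. ∎

### A.3 Proof of Lemma 2.2

Write $A=A_{[j]}$, $e=\Phi_{[j]}^\top\chi$ and $n=|I_j|=hp+O(1)$. All sums are over $t\in I_j$. Let $P=P_j$ project onto the top $R$ eigenvectors of $\Lambda=\mathbb E[AA^\top\mid\Pi_j,\mathcal Y_j]$. Write $\mathbb E'$ for expectation given $(\Theta,\Pi_{j+1})$.

**Step 1: Information is additive.** Given $(\Theta,\Pi_j)$, the new state is independent of $\zeta_j$, and $\zeta_{j+1}-\zeta_j$ is centered. Thus $\xi_{j+1}-\xi_j=\mathbb E'[\zeta_{j+1}-\zeta_j]$, and this increment is orthogonal to $\xi_j$.

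Since $|\Phi_{t/p}^\top\chi-e|\le Ch$ on the block,
$$\sqrt{J_{j+1}(\chi)-J_j(\chi)}\le\frac1p\Big\|\mathbb E'\sum\langle e,z_t\rangle w_t\Big\|_{L^2}+Ch^{3/2}.\tag{7}$$

**Step 2: Two forms of the score.** Let $\Sigma_t=I+A_tA_t^\top$. For any $u\in\mathbb R^k$, Gaussian conditioning gives
$$\mathbb E[\langle u,z_t\rangle w_t\mid x_t,\Theta]=(\Sigma_t^{-1}x_tx_t^\top\Sigma_t^{-1}-\Sigma_t^{-1})A_tu=\frac{\mathbb E[(g_tg_t^\top-I)A_tu\mid x_t,\Theta]}{1-\eta}.$$
The new state depends on the block only through the $x_t$. So the two outer expressions are interchangeable under $\mathbb E'$.

Apply this with $u=(I+Q_j)^{-1}e$, and put $Z=\sum(g_tg_t^\top-I)$. Since $\mathbb E(g_tg_t^\top-I)^2=(p+1)I$, replacing $A_t$ by $A$ costs at most $Cph^{3/2}$ in $L^2$. Up to this error, the conditional expectation in (7) equals
$$\mathbb E'\Big[\sum\langle e-u,z_t\rangle w_t+\frac{ZPAu}{1-\eta}\Big]+\frac{\mathbb E'[Z(I-P)Au]}{1-\eta}.\tag{8}$$

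**Step 3: The main term.** The $g_t$ are independent of $(P,A)$ and of the $z_t$ and $g'_t$. Also $\mathbb EZ=0$ and $\mathbb E[Zg_t]=0$. So the two vectors in the first bracket of (8) are orthogonal in $L^2$. By Jensen's inequality, the first term of (8) has squared norm at most
$$\frac{n(p+1)}{(1-\eta)^2}\big(|e-u|^2+u^\top Q_ju\big)=\frac{n(p+1)}{(1-\eta)^2}\,e^\top f(Q_j)e .$$

**Step 4: The remainder.** Condition on $(\Pi_j,\mathcal Y_j)$. The new state is then a function of the $g_t$, which are independent of $\Theta$. Put $\bar Z=\mathbb E[Z\mid\Pi_{j+1},\mathcal Y_j]$. Then
$$\mathbb E[Z(I-P)Au\mid\Theta,\Pi_{j+1},\mathcal Y_j]=\bar Z(I-P)Au,$$
and $\bar Z$ is conditionally independent of $A$.

The choice of $P$ gives $(I-P)\Lambda(I-P)\preceq(\operatorname{tr}\Lambda/R)I$. Jensen's inequality and Lemma A.4, applied conditionally, now yield
$$\|\mathbb E'[Z(I-P)Au]\|_{L^2}^2\le|u|^2\,\mathbb E\Big[\frac{\operatorname{tr}\Lambda}R\|\bar Z\|_F^2\Big]\le\frac{Cp(S+1)}R=o(p^2).$$

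Insert Steps 3 and 4 into (7), square, and use $\eta=\sqrt h$. This proves the lemma. With unlimited memory, take $P=I$, so that the remainder vanishes. ∎

### A.4 Proof of Theorem 2.2

**Step 1: Scaling.** Write $\Phi_t=\sqrt\theta\,\Psi_{\nu t}$ and $M_t=\theta V_{\nu t}$. The constraints on $\Psi$ do not involve $\theta$ or $\nu$. The matrices $V$ solve (3) for the path $\Psi$, with $f$ replaced by
$$f_{\lambda,\theta}(V)=\lambda V(I+\theta V)^{-1},\qquad\lambda=\theta^2/\nu .$$

Let $\lambda'\ge\lambda$ and $\theta'>0$, and put $c=\min\{1,\theta/\theta'\}$. Then $f_{\lambda',\theta'}(cV)\succeq cf_{\lambda,\theta}(V)$. So $cV$ satisfies the primed equation with "$\le$". The proof of Lemma A.1(b) gives $V'\succeq cV$.

Hence the positivity of $m^*$ depends on $(\theta,\nu)$ only through $\lambda$, and is monotone in $\lambda$. This defines $\kappa^*$.

**Step 2: Lower bounds on $m^*$.** Fix an admissible path, and let $m_t=\min_ee^\top M_te/|\Phi_te|^2$. This function is continuous and $m_0=1$. Suppose that $m_s\ge m$ for all $s\le t$. Then $M_s\succeq\theta mI$, and so
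$$\Phi_sf(M_s)\Phi_s^\top\succeq\rho(m)P_{\Phi_s}.$$

Let $\phi_t=\Phi_te$ be a unit vector attaining $m_t$. As in Lemma A.2, the projector $P_{\Phi_s}$ is $\nu$-Lipschitz in $s$. Parallel transport, $\dot\phi_s=\dot P_{\Phi_s}\phi_s$, extends $\phi_t$ backwards to a unit curve $\phi_s\in\operatorname{ran}\Phi_s$ of speed at most $\nu$. Put $\phi_s=\phi_0$ for $s<0$. The minimizer $\chi$ in (3) is orthogonal to $\phi_0$, so
$$m_t\ge|\phi_t-\chi|^2+\rho(m)\int_0^\infty\langle\phi_{t-u},\chi\rangle^2du .$$

Given a weight function $q$, put $y=\int_0^\infty q(u)\phi_{t-u}\,du$. Apply Cauchy–Schwarz to
$$\langle\phi_t,y\rangle=\langle\phi_t-\chi,y\rangle+\int q(u)\langle\phi_{t-u},\chi\rangle\,du .$$
This gives
$$m_t\ge\frac{\langle\phi_t,y\rangle^2}{|y|^2+\int q^2/\rho(m)}\ge1-|\phi_t-y|^2-\frac{\int q^2}{\rho(m)}.\tag{9}$$
If either bound exceeds $m$ for all such curves, then $m_t$ can never fall to $m$, and the bound holds for all $t$.

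First take $q(u)=\cos\nu u$ on $[0,\pi/(2\nu)]$. On this interval $\langle\phi_t,\phi_{t-u}\rangle\ge\cos\nu u$. So the first bound in (9) is at least
$$\frac{(\pi/4)^2}{1+\pi\nu/(4\rho(m))}.$$
As $m\to0$, this is asymptotic to $m\cdot\pi\theta^2/(4\nu)$. Hence $\kappa^*\ge\pi/4$.

Next take $q(u)=\frac2b(1-u/b)_+$ with $b^3=6/(\nu^2\rho(m))$. The second bound in (9) is at least
$$1-\frac{\nu^2b^2}9-\frac4{3b\rho(m)}=1-\frac13\Big(\frac{6\nu}{\rho(m)}\Big)^{2/3}.$$
For any fixed $m<1$, this exceeds $m$ once $\nu$ is small. Letting $m\uparrow1$ gives the upper bound on $1-m^*$ in (b).

**Step 3: Upper bounds on $m^*$.** Let $\phi_t$ be a unit curve of speed $\nu$. Take $\sqrt\theta\,\phi_t$ as the first column of $\Phi_t$. Let the other columns be constant, of length $\sqrt\theta$, and orthogonal to each other and to the curve. Then (3) decouples, and its first diagonal entry is given by (5).

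For (b), take $\phi_t=\cos(\nu t)e_0+\sin(\nu t)e_1$, and bound $\rho(m_s)$ by $\rho(1)$. Minimizing over $\chi\in\mathbb Re_1$ gives
$$1-m_\tau\ge\frac{\sin^2\nu\tau}{1+\rho(1)\nu^2\tau^3/3}.$$
At $\tau^3=6/(\nu^2\rho(1))$, this matches Step 2 as $\nu\to0$. We used only $\rho(1)$, so the bound also applies with unlimited memory.

For (a), put $b=\sqrt5\,\nu$ and $\varphi(\omega)=\frac3{4b}(1-\omega^2/b^2)_+$. This density has variance $\nu^2$. So $\phi_t=(\cos\omega t,\sin\omega t)\in L^2(\varphi;\mathbb R^2)$ is a unit curve of speed $\nu$. Its correlation $K(t)=\langle\phi_t,\phi_0\rangle$ tends to zero, and Plancherel's identity gives
$$\int_0^\infty K^2=\pi\int\varphi^2=\frac{3\pi}{5\sqrt5\,\nu}.$$

In (5), take $\chi=\phi_t-K(t)\phi_0$ and use $\rho(m)\le\theta^2m$. Then
$$m_t\le K(t)^2+\theta^2\int_0^t\big(K(t-s)-K(t)K(s)\big)^2m_s\,ds .$$
It follows that $\limsup m_t\le(\theta^2\int_0^\infty K^2)\limsup m_t$. Thus $m_t\to0$ whenever $\nu>\frac{3\pi}{5\sqrt5}\theta^2$. ∎

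### A.5 Proof of Lemma 3.1

Interpolate the $A_t$ linearly, placing $A_t$ at time $t/p$. The increments are $O(1/p)$. So the interpolant satisfies the upper eigenvalue constraint exactly, the lower one up to $O(p^{-2})$, and the speed constraint up to $O(1/p)$.

Pad it as in Lemma A.1(c), with $\epsilon=1/p$ and $\theta'=\mu\theta$. The resulting path $\Psi$ satisfies both eigenvalue constraints, and $\Psi\Psi^\top$ has speed at most $\theta\nu+o(1)$. Moreover, $\Psi_{t/p}^\top\Psi_{t/p}\succeq A_t^\top A_t$.

We now build forgetting into the path. Define $\psi_s\in L^2(\mathbb R)$ by
$$\psi_s(u)=\sqrt{2/L}\,\sin\big(\pi(u-s)/L\big)\,\mathbf 1_{[s,s+L]}(u).$$
This is a unit curve of speed $\pi/L$, and $\psi_s\perp\psi_{s'}$ when $|s-s'|\ge L$.

Put $\Phi_se=\Psi_se\otimes\psi_s$. For large $L$, the speed of $\Phi\Phi^\top$ is at most
$$\theta\nu+\mu\theta\pi/L+o(1)\le(1+\alpha)\theta\nu .$$
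So $\Phi$ becomes admissible when slowed by the factor $1+\alpha$.

Solve (3) for the slowed path and return to the original clock. We obtain matrices $\bar M(s)\succeq m^*\Psi_s^\top\Psi_s$ that satisfy (3) for $\Phi$ with the integral multiplied by $1+\alpha$.

For $s\ge L$, the test vector $(\chi,0)\otimes\psi_s$ is orthogonal to $\operatorname{ran}\Phi_0$. Inserting it gives
$$e^\top\bar M(s)e\le|\Psi_se-\chi|^2+(1+\alpha)\int_{s-L}^s\chi^\top\Psi_uf(\bar M(u))\Psi_u^\top\chi\,du .$$
Let $\bar M_j$ be the value of $\bar M$ at the start of block $j$. The integrand is Lipschitz by Lemma A.1(a), so a Riemann sum gives (6). ∎

### A.6 Proof of Lemma 3.2

Let $\mathbf Y$ and $\mathbf X$ be the concatenations of the $Y_i$ and of the $X_i$. Put $G=\mathbf Y^\top\mathbf Y-\mathbf X^\top\mathbf X$. By L.2–L.4,
$$\|hG-\operatorname{diag}(I+a_i^\top a_i)\|\le\sqrt h+Cdh^2\le2\sqrt h .$$
In particular, $\mathbf Y$ has full column rank and $(\mathbf Y^\top\mathbf Y)^{-1}\preceq G^{-1}\preceq2hI$.

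Let $v$ be $A_{[j]}e$ or $(A_t-A_{[j]})e$, with $|e|=1$ and $t\in I_j$. We have $|P_Ev|=|(\mathbf Y^\top\mathbf Y)^{-1/2}\mathbf Y^\top v|$. By L.4, replacing $\mathbf Y^\top v$ by $\mathbf X^\top v$ changes this by at most $C\sqrt{hd}\,h\sqrt c\le Ch\sqrt c$. The Woodbury identity then gives
$$|P_Ev|=\Big(\min_\chi\{|v-\chi|^2+\chi^\top J\chi\}\Big)^{1/2}+O(h\sqrt c),\qquad J=\mathbf XG^{-1}\mathbf X^\top.\tag{10}$$
The minimizer satisfies $|\chi|\le|v|$.

Put $\tilde A_i=X_ia_i^{-1}$. Since $a(I+a^\top a)^{-1}a^\top=f(aa^\top)$, we have
$$J\succeq(1-2\sqrt h)\,h\sum_i\tilde A_if(a_ia_i^\top)\tilde A_i^\top .$$
For scalars $x\ge\theta m^*$ and $c\le1-\varepsilon$,
$$\frac{f(cx)}{cf(x)}=\frac{1+x}{1+cx}\ge1+\varepsilon f(x)\ge1+5\alpha .$$
So L.1 implies $f(a_ia_i^\top)\succeq f(c\bar M_i)\succeq(1+5\alpha)cf(\bar M_i)$.

Put $c'=c(1+5\alpha)/(1+\alpha)\le1$, and take $v=A_{[j]}e$. By L.2 and (6), the minimum in (10) is at least
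$$c'\big(e^\top\bar M_je-C\sqrt h\big).$$
Now $c'/c$ is a constant greater than $1+3\alpha$, and $\bar M_j\succeq\theta m^*I$. This proves the first claim for small $h$.

If $c<h^{2/3}$, then L.1 and L.2 give $\|J\|\le2h\sum_i\|X_i\|^2\le Cc$. Taking $\chi=v$ in (10) proves the other two claims. ∎

### A.7 Proof of Lemma 3.3

Let $U$ be the frame used in step 3 of block $j$, and put $a=A_{[j]}^\top U$. Let $X$ be the average of $A_tA_t^\top U$ over the samples of that step, and put $N=Y-X$.

**Step 1: The alarm.** For any buffer, the compressed sample covariance is w.o.p. within $o(1)$ of $P_E+P_EA_{[j]}A_{[j]}^\top P_E$. Indeed, $E$ has bounded dimension and $A_t$ moves by $O(p^{-1/2})$ during these samples. On this event, the Weyl and Davis–Kahan inequalities give two implications.

- If there is no alarm, then $W\succeq\frac12\sqrt h\,I$ and $aa^\top=W+o(1)$.
- If there is an alarm, then $\lambda_{\min}(W)\le2\sqrt h$.

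**Step 2: Condition L.1.** Suppose the buffer has level $c$. If there is no alarm, Step 1 and Lemma 3.2 force $c\ge h^{2/3}$, and they give $aa^\top\succeq(1+\alpha)c\bar M_j$.

Suppose there is an alarm. Write $P_EA_{[j]}=VW^{1/2}$ with $V$ an orthonormal frame, so that $a=W^{1/2}V^\top U$. Since $\dim E\ge2k$, every $k\times k$ contraction has the form $V^\top U$ for some frame $U$ in $E$. By Lemma 3.2, some frame therefore gives $aa^\top=(1+2\alpha)c\bar M_j$.

At every level we have $\|W\|\le Ch^{-2/3}c$. So all frames within a distance of this one that depends on $h$, but not on $p$ or $c$, give
$$(1+\alpha)c\bar M_j\preceq aa^\top\preceq(1+3\alpha)c\bar M_j .$$
The random frame lands there with probability bounded below. Independently, the buffer is kept with probability $1/2$. In both cases, L.1 holds at every level in $[c,(1+\alpha)c]$.

**Step 3: Conditions L.2–L.4.** Condition L.1 gives $\|a^{-1}\|\le C/\sqrt c$. Hence
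$$\|Xa^{-1}-A_{[j]}\|\le Ch+\frac C{\sqrt c}\max_{t\in I_j}\|P_E(A_t-A_{[j]})\| .$$
If $c<h^{2/3}$, this is at most $Ch$ by Lemma 3.2. Otherwise it is at most $Ch^{2/3}$, because $\|A_t-A_{[j]}\|\le Ch$. This proves L.2.

Condition L.3 holds w.o.p. by Lemma A.3, since $U^\top\Sigma_tU=I+a^\top a+O(h)$ on the block.

For L.4, sum the increments of $A_t$ over the $O(p)$ relevant times and apply Lemma A.3(a) to each. This gives
$$\mathbb E\max_t\|N^\top A_t\|\le C/\sqrt{hp}.$$
For large $D$ and $c\ge D/p$, Markov's inequality gives L.4 with probability at least $3/4$. For $c\ge h^{2/3}$, a union bound gives L.4 w.o.p.

This proves (a). At level $1-\varepsilon$, Lemma 3.2 gives $W\succeq\frac12\theta m^*I$. So w.o.p. there is no alarm, and (b) follows.

**Step 4: Starting from any buffer.** Consider the next $d$ blocks. Outside an event of negligible probability, if none of them has an alarm, then each has
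$$aa^\top\succeq\tfrac13\sqrt h\,I\succeq h^{2/3}\bar M_j .$$
For $c=h^{2/3}$, Step 3 does not use the level of the old buffer. So the new buffer has level $h^{2/3}$.

If an alarm occurs, the buffer is reinitialized with probability $1/2$. In that case put $c=D/p$, $a_i=\sqrt{\mu\theta c}\,I$ and $X_i=A_{[i]}a_i$. These satisfy L.1 and L.2.

For large $D$, independent matrices $N_i$ with $\mathcal N(0,1/(hp))$ entries satisfy L.3 and L.4 with probability at least $1/2$, by the argument of Step 3. The actual matrices $Y_i-X_i$ have this law shifted by $-X_i$. The shift has squared Cameron–Martin norm $hp\sum_i\|X_i\|_F^2\le CD$. By Cauchy–Schwarz, the matrices $Y_i-X_i$ satisfy L.3 and L.4 with probability at least $\frac14\exp(-CD)$. This proves (c). ∎

### A.8 Proof of Proposition 3.1

Take $A_t=\sqrt\theta\,v_t$. Keep $v_t=e_0$ until the last $\tau p$ samples, and then rotate it towards $e_1$ at a constant speed $\nu'\le\nu$. By rotational symmetry, the iterate has component $o(1)$ along $e_1$ when the rotation starts.

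From that time on, omit the normalization of the iterate $u$. Let $s$ be its projection onto the plane of $e_0$ and $e_1$, written in the frame that rotates with $v_t$. All limits below are in probability, with $\tau$ fixed. We use the inequality $x(1+\sqrt{1-x^2})\le3\sqrt3/4$ for $x\in[0,1]$.

**Noisy power method.** Put $b=\nu'\beta$. By Lemma A.3, each block multiplies $|u|^2$ by at least $1+1/\beta-o(1)$. Up to $o(1)$, it multiplies $s$ by
$$G=O\operatorname{diag}(1+\lambda_+,1+\lambda_-)\,O,\qquad\lambda_\pm=\frac\theta2\Big(1\pm\frac{\sin b}b\Big),$$
where $O$ is the rotation by $-b/2$. The eigenvalues of $G$ are
$$\Big(1+\frac\theta2\Big)\cos b\pm\frac{\theta\sin b}{2b}\sqrt{1-x^2},\qquad x=\frac{b(2+\theta)}\theta .$$

Suppose $x\le1$ at $\nu'=\nu$. The spectral radius $r$ satisfies $r\le1+\frac\theta2(1+\sqrt{1-x^2})\le1+\theta$. Therefore
$$\beta(r^2-1)\le\frac{\theta^2}{2\nu}\,x\big(1+\sqrt{1-x^2}\big)<1 .$$
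So $|s|^2/|u|^2$ is arbitrarily small for large $\tau$.

Otherwise, choose $\nu'\le\nu$ with $x>1$ and $b<\pi$. The eigenvalues are not real, so $\langle e_0,G^ne_0\rangle<0$ for some $n$. This quantity is positive at $\nu'=0$, so it vanishes at some intermediate speed. At that speed, the overlap after $n$ blocks is $o(1)$.

**Oja's algorithm.** The update is $u\leftarrow u+(\beta/p)\langle x_t,u\rangle x_t$. Over $O(p)$ steps, $\mathbb E|u|^2$ stays bounded. The centered increments of $s$ and of $\log|u|^2$ have second moments $O(p^{-2})$, so their sums vanish.

Taking conditional means, in the limit we get $\frac d{dt}\log|u|^2\ge2\beta+\beta^2$ and
$$\dot s=\begin{pmatrix}\beta(1+\theta)&\nu'\\-\nu'&\beta\end{pmatrix}s .$$
The eigenvalues are $\beta+\frac{\beta\theta}2(1\pm\sqrt{1-x^2})$, where $x=2\nu'/(\beta\theta)$.

If $x\le1$ at $\nu'=\nu$, the exponential growth rate of $|s|^2/|u|^2$ is at most
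$$\beta^2\Big[\frac{\theta^2}{2\nu}x\big(1+\sqrt{1-x^2}\big)-1\Big]<0 .$$
If $x>1$, the eigenvalues are not real, and the first coordinate of $s$ vanishes at a deterministic time $\tau$. ∎

### A.9 Proof of Proposition 3.2

We use the following result of Baik and Silverstein (2006). Take $n$ Gaussian samples with $n/p\to r$, whose covariance is the identity except for one eigenvalue $1+\bar\theta$. If $r\bar\theta^2>1$, the top sample eigenvalue converges to $(1+\bar\theta)(1+1/(r\bar\theta))$, which exceeds $(1+r^{-1/2})^2$.

Write $v_t=A_t/|A_t|$, with signs chosen as in Lemma A.2. Among the stored samples, hold out every hundredth. Let the other $n\sim1.98\,p/\nu$ samples form the rows of a data matrix, and let $u$ be its top right singular vector.

**Step 1: $u$ overlaps some $v_t$.** Let $v$ be the direction at the middle of the window. Let $F$ be the span of $v$ and of every $\lceil\sqrt p\rceil$-th $v_t$, so that $\dim F=O(\sqrt p)$. Replacing $A_t$ by $P_FA_t$ changes the data matrix by $O(1)$ in Frobenius norm, in probability.

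After this change, restrict the matrix to $\mathbb Rv\oplus F^\perp$. We obtain one column together with an independent standard Gaussian matrix. The average of $\cos^2$ over $[-1,1]$ exceeds $0.727$. So with probability $1-o(1)$, the column has squared norm at least $n(1+0.727\,\theta)$.

The law of the top singular value depends on the column only through its norm, and increases with that norm. Since $1.98\cdot0.727^2>1$, the quoted result applies. With probability $1-o(1)$, the norm of the data matrix therefore exceeds $\sqrt n+\sqrt p$ by a constant multiple of $\sqrt p$.

The noise matrix has norm $\sqrt n+\sqrt p+o(\sqrt p)$. Hence $\sum_tz_t^2\langle A_t,u\rangle^2=\Omega(p)$. It follows that $|\langle v_t,u\rangle|\ge c_1$ for some $t$ in the window, where $c_1>0$ is a constant.

**Step 2: Transport to time $T$.** Divide the window into a bounded number of equal cells, on each of which $v_t$ moves by at most $c_1/4$. Guess the cell containing $t$ uniformly at random.

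Starting from that cell and continuing to the last, multiply $u$ successively by the average of $x_sx_s^\top-I$ over the held-out samples in the cell. Call the result $y$, and output $y/|y|$.

Condition on $u$ and on a correct guess. The factors are independent, and their means are averages of $A_sA_s^\top$. The numbers $\langle v_s,u\rangle$ have one sign on the first cell and absolute value at least $c_1/2$. Directions in adjacent cells have inner product at least $1/2$. So $|\mathbb E\langle y,v_T\rangle|$ is bounded below by a positive constant, while $\mathbb E|y|^2$ is bounded by Lemma A.3(a). By Cauchy–Schwarz,
$$\mathbb E\frac{\langle y,v_T\rangle^2}{|y|^2}\ge\frac{(\mathbb E\langle y,v_T\rangle)^2}{\mathbb E|y|^2},$$
and the right-hand side is bounded away from zero. ∎
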